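# Designs that Remove the Price of Model Uncertainty in Non-nested Dose-Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an experiment can be designed such that an effective dose is estimated as precisely under model uncertainty as in a known model, uniformly in the parameters. The candidates are taken from a family containing the quadratic, exponential, Emax and log-linear models. With fixed weights, model averaging is inconsistent at some candidate curve for every design with at least four doses. For unrestricted estimates we determine the exact asymptotic minimax risk relative to the known model. It equals $1+c^*\lambda^2$, where $c^*>0$ depends only on the candidates and $\lambda$ only on the design and the target. The single moment equation $\lambda=0$ therefore characterizes the designs under which model uncertainty costs nothing. For these designs AIC selection and smooth AIC averaging are uniformly equivalent to estimation in the true model, and the naive confidence interval is uniformly valid. We also determine exactly when such designs are minimax optimal for nearly linear curves.

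## 1 Introduction

Dose finding studies are often analysed by fitting several regression models, and then selecting one of them or averaging their estimates (Schorning et al., 2016). At a fixed curve that belongs to exactly one candidate, the Akaike information criterion (AIC) eventually finds the correct model. Such pointwise statements can be misleading, because the convergence is usually not uniform (Leeb and Pötscher, 2006).

The distribution theory for data-dependent weights mainly concerns submodels of one wide model. Hjort and Claeskens (2003) work under local alternatives, and Wang et al. (2019) at fixed parameters. For linear regression it is known that the non-uniformity disappears if the estimate of interest is uncorrelated with the coefficients being tested (Leeb and Pötscher, 2006, Section 2). In nonlinear models such correlations depend on unknown parameters, so it is not clear that one design can remove them.

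Designs for model averaging were introduced by Alhorn, Schorning and Dette (2019) for nested models. Alhorn, Dette and Schorning (2019) treat non-nested models, with the $\mathrm{ED}_p$ in the four models above as the main example. Their criterion is restricted to fixed weights. Smooth AIC weights and model selection are studied by simulation, since no local asymptotic framework was available for these models.

The present paper asks whether a design can remove the effect of model uncertainty altogether, and characterizes the designs that do so. The four models intersect only in the straight lines. There they are tangent to each other, and all of them separate in the same cubic direction. Consequently one equation on the design controls all pairs of models and all parameter values. Two earlier ideas enter the argument. Evans (2020) showed that tangent models are typically distinguishable only at distance $n^{-1/4}$ or more from their intersection. The use of design moments to cancel the bias from an omitted polynomial term goes back to Box and Draper (1959).

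Section 2 describes the models. Section 3 contains the risk formulas and the design results, which are illustrated in Section 4. Section 5 concludes, and assumptions and proofs are collected in Section 6.

## 2 Model averaging versus a known model

### 2.1 Basic terminology

We rescale the dose range to $\mathcal X=[-1,1]$. A design $\xi=\{x_1,\dots,x_k;\xi_1,\dots,\xi_k\}$ has doses $x_1<\dots<x_k$ and positive weights. **Throughout, $k\ge4$**, unless a three-point design is explicitly mentioned. At $x_i$ we take $n_i$ independent normal observations with variance $\sigma^2$, where $n_i/n\to\xi_i$. The inner product and norm of $L^2(\xi)$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

There are $r\ge2$ candidates for the mean,
$$\eta_s(x)=\alpha+\beta h_s(x,\delta),\qquad (\alpha,\beta)\in\mathbb R^2,\quad\delta\in\Delta_s,\quad s=1,\dots,r .$$
For $p\in(0,1)$, the $\mathrm{ED}_p$ in model $s$ is the solution $\mu_s(\delta)\in(-1,1)$ of
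$$h_s(\mu,\delta)=(1-p)h_s(-1,\delta)+p\,h_s(1,\delta).\tag{2.1}$$
For a straight line it equals $t=2p-1$.

Least squares in model $s$ gives an estimate $\hat\mu_s=\mu_s(\hat\delta_s)$ and a residual sum of squares $\mathrm{RSS}_s$. A model averaging estimate has the form $\hat\mu^w=\sum_sw_s\hat\mu_s$, with nonnegative weights adding up to one. We call the following two types of weights *AIC rules*.

* *Selection* puts weight one on a model with the smallest $\mathrm{RSS}_s$.
* For a positive probability vector $\pi$, we take $w_s\propto\pi_s\mathrm{RSS}_s^{-n/2}$. The uniform vector gives the usual *smooth AIC weights*.

The true parameter $\theta=(j,\alpha,\beta,\delta,\sigma)$ includes the index $j$ of the correct model. It varies in a set $\Theta$ in which $|\beta|/\sigma$ is bounded away from zero and $\delta$ ranges over a compact interval around $0$ (see Section 6.1). The oracle estimate $\hat\mu_j$ has asymptotic standard deviation $\varepsilon\tau_j(\delta)$, where
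$$\varepsilon=\frac{\sigma}{|\beta|\sqrt n},\qquad \tau_j(\delta)=\frac{|\mu_j'(\delta)|}{\|u_j(\delta)\|},$$
and $u_j(\delta)$ is the component of $\partial_\delta h_j(\cdot,\delta)$ orthogonal to $1$ and $h_j(\cdot,\delta)$. For an arbitrary estimate $\hat\mu$ we define
$$T_n(\hat\mu)=\frac{\hat\mu-\mu_j(\delta)}{\varepsilon\tau_j(\delta)},\qquad R_n(\hat\mu)=\sup_{\theta\in\Theta}\mathbb E_\theta T_n(\hat\mu)^2 .$$
Thus $R_n$ is the largest mean squared error in units of the oracle variance.

### 2.2 The class of competing models

For distinct real numbers $\kappa_1,\dots,\kappa_r$ let
$$h_s(x,\delta)=\int_0^x\{1+(1-\kappa_s)\delta u\}^{1/(1-\kappa_s)}\,du ,$$
with integrand $e^{\delta u}$ if $\kappa_s=1$. These are the shifted power curves of Box and Cox (1964), known in economics as HARA utility functions. They include the four standard models, parametrized such that $\delta=0$ gives the limiting straight line.

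| Model | $\kappa_s$ | $h_s(x,\delta)$ |
|---|---|---|
| Quadratic | $0$ | $x+\delta x^2/2$ |
| Exponential | $1$ | $(e^{\delta x}-1)/\delta$ |
| Emax | $3/2$ | $x/(1-\delta x/2)$ |
| Log-linear | $2$ | $-\log(1-\delta x)/\delta$ |

Expanding the integrand, and then solving (2.1), gives
$$h_s(x,\delta)=x+\tfrac12\delta x^2+\tfrac16\kappa_s\delta^2x^3+O(\delta^3),\tag{2.2}$$
$$\mu_s(\delta)=t+(1-t^2)\{\tfrac12\delta+\tfrac16(\kappa_s-3)t\delta^2\}+O(\delta^3).\tag{2.3}$$

Let $P_1,P_2,P_3$ be the monic orthogonal polynomials of $\xi$, and let $S=S(\xi)$ be the sum of the zeros of $P_3$. Put
$$\lambda=(t-S)\,\frac{\|P_2\|}{\|P_3\|}.$$
We call $\xi$ **neutral** for the $\mathrm{ED}_p$ if $\lambda=0$, that is, if $S(\xi)=2p-1$. This condition involves neither the parameters nor the choice of candidates.

## 3 Asymptotic risk and optimal design

Assumptions (A1)–(A3) of Section 6.1 are in force throughout this section.

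### 3.1 The price of model uncertainty

We first show that no design makes the biases of the candidates cancel under fixed weights.

**Theorem 3.1.** *Let $\xi$ be any design, and let the weights be fixed, with at least two of them positive. Then there is a candidate $j$ such that $\hat\mu^w$ is inconsistent in model $j$ for all sufficiently small $\delta\ne0$. In particular, $R_n(\hat\mu^w)\to\infty$.*

Data-dependent weights lead to a simple limiting problem. For $0<m<\infty$, one observes $X\sim\mathcal N(m\kappa_j,1)$ with unknown $j$ and estimates $m\kappa_j$. To an AIC rule we associate weights $\bar w_s(X)$. For selection they indicate the point $m\kappa_s$ nearest to $X$. Otherwise $\bar w_s\propto\pi_s\exp\{-(X-m\kappa_s)^2/2\}$. The resulting error is
$$D_{m,j}=\sum_s\bar w_s(X)\,m(\kappa_s-\kappa_j),$$
and we set $D_{0,j}=D_{\infty,j}=0$.

**Theorem 3.2.** *Consider a sequence of parameters in $\Theta$ with fixed index $j$ and*
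$$m_n:=\frac{\|P_3\|\,\delta^2}{6\varepsilon}\longrightarrow m\in[0,\infty].$$
*For every AIC rule,*
$$\big(T_n(\hat\mu_j),\,T_n(\hat\mu^w)\big)\xrightarrow{\ \mathcal D\ }\big(U,\ U+\lambda D_{m,j}\big),$$
*where $U\sim\mathcal N(0,1)$ is independent of $D_{m,j}$. The second moments converge as well.*

At a fixed parameter $m$ is $0$ or $\infty$, so pointwise asymptotics cannot detect the term $\lambda D_{m,j}$. It appears at curvatures $\delta$ of order $n^{-1/4}$.

Let $\rho(m)$ be the minimax quadratic risk in the limiting problem, and define
$$c^w=\sup_m\max_j\mathbb E D_{m,j}^2,\qquad c^*=\sup_m\rho(m).$$
These constants depend neither on the design nor on $p$. The *naive interval* is $\hat\mu^w\pm z\,\widehat{\mathrm{se}}$, where $z>0$ and $\widehat{\mathrm{se}}$ is the plug-in estimate of $\varepsilon\tau_j(\delta)$ in the selected model. Its nominal level is $\mathbb P(|U|\le z)$.

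**Theorem 3.3.** *Let $\xi$ be any design.*

*(a) For every AIC rule, $c^w$ is finite and*
$$\lim_{n\to\infty}R_n(\hat\mu^w)=1+c^w\lambda^2,\qquad \lim_{n\to\infty}\sup_\Theta\mathbb E_\theta\{T_n(\hat\mu^w)-T_n(\hat\mu_j)\}^2=c^w\lambda^2 .$$

*(b) With the infimum taken over all estimates,*
$$\lim_{n\to\infty}\inf_{\hat\mu}R_n(\hat\mu)=1+c^*\lambda^2,\qquad (2e)^{-1/2}\le c^*\le1 .$$
*For two candidates, smooth AIC averaging attains this limit.*

*(c) The infimum over $\Theta$ of the coverage probability of the naive interval converges to $\inf_{m,j}\mathbb P(|U+\lambda D_{m,j}|\le z)$.*

**Corollary 3.4.** *For any AIC rule, the following statements are equivalent.*

1. *The design is neutral.*
2. *Some sequence of estimates satisfies $\limsup R_n\le1$.*
3. *$T_n(\hat\mu^w)-T_n(\hat\mu_j)\to0$ in mean square, uniformly on $\Theta$.*
4. *The minimal coverage of the naive interval converges to its nominal level.*

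Hence the loss caused by a design that is not neutral cannot be repaired by any method of estimation.

### 3.2 Optimal designs for data-dependent weights

Imposing neutrality may increase the oracle variance itself. We examine this trade-off near the straight lines, where the loss in Theorem 3.3 occurs.

Restrict $\Theta$ to $|\delta|\le n^{-1/5}$. Theorem 3.3 remains valid, because its lower bounds use only $\delta=O(n^{-1/4})$. Moreover, $\tau_j(\delta)\to(1-t^2)/\|P_2\|$ uniformly. The maximum of $\mathrm{MSE}/\varepsilon^2$ therefore converges to $(1-t^2)^2\Psi_c(\xi)$, where
$$\Psi_c(\xi)=\frac1{\|P_2\|^2}+c\,\frac{(t-S)^2}{\|P_3\|^2}.$$
Here $c=c^w$ for an AIC rule, and $c=c^*$ for the minimax risk. Define
$$v^*=\frac4{(1-t^2)^2},\qquad c_0=\frac{1+3t^2-\sqrt{(1-t^2)(1-9t^2)}}{2(1-t^2)}\qquad\text{if }|t|\le\tfrac13,$$
$$v^*=\frac{256}{(3-|t|)^4},\qquad c_0=\frac2{3-|t|}\qquad\text{if }|t|>\tfrac13 .$$

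**Theorem 3.5.** *Let $c>0$. The infimum of $\Psi_c$ over the neutral designs is $v^*$. The infimum over all designs equals $v^*$ if and only if $c\ge c_0$.*

*In particular, if $0.36\le p\le0.64$, the restriction to neutral designs entails no loss for any set of candidates, whether $c=c^*$ or $c=c^w$.*

The value $v^*$ is approached by neutral designs tending to a three-point design. That limit design itself is not covered by Theorem 3.3.

**Remark 3.6.** In applications some models are fitted with only one sign of $\delta$, so that $0$ is an end point of $\Delta_s$. Suppose that in this case the true values satisfy $|\delta|\ge n^{-1/3}$. Then $|\delta|/\varepsilon\to\infty$, and the end point does not affect the local expansion (6.5) below. By (6.3), a model with the wrong sign has diverging lack of fit and drops out. Thus Theorem 3.3(a),(b) holds with each constant replaced by the larger of its values for the concave and the convex candidates. A group with fewer than two models contributes $0$.

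## 4 Neutral designs for dose finding

### 4.1 Construction

Heine's formula for orthogonal polynomials (Szegő, 1975, Section 2.2) expresses $S$ as an average over triples of doses:
$$S(\xi)=\frac{\sum_{|I|=3}q_I\sum_{i\in I}x_i}{\sum_{|I|=3}q_I},\qquad q_I=\prod_{i\in I}\xi_i\prod_{i,l\in I,\ i<l}(x_i-x_l)^2 .$$
Concentrating the weights near the lowest or the highest triple, and using continuity, we see that given doses admit neutral weights if and only if
$$x_1+x_2+x_3<2p-1<x_{k-2}+x_{k-1}+x_k .$$
Every symmetric design is neutral for the $\mathrm{ED}_{0.5}$, and no design is neutral for two levels $p$.

**Example 4.1.** On the dose range $[0,150]$, neutrality means that the average triple sum is $150(1+p)$. For the design
$$\{0,\,50,\,100,\,150;\ 0.3,\,0.4,\,0.1,\,0.2\}$$
the triple sums $150,200,250,300$ have weights proportional to $6,108,27,4$. Their average is $210$, so this design is exactly neutral for the $\mathrm{ED}_{0.4}$. It has $\Psi_c=81/16\approx5.06$, while $v^*\approx4.34$.

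### 4.2 The loss under a standard design

For two candidates, (6.7) below gives $c^*\approx0.48$. Selection has the constant $\sup_a4a^2\Phi(-a)\approx0.66$, where $\Phi$ is the standard normal distribution function. The exponential, Emax and log-linear models have equally spaced $\kappa_s$. For this set the selection constant doubles, because the Emax model can be mistaken for either neighbour.

Alhorn, Dette and Schorning (2019) use equal weights at $0,10,25,50,100,150$ as a reference design. After rescaling, it has $S\approx-0.0226$, $\|P_3\|^2/\|P_2\|^2\approx0.2685$ and $\|P_2\|^{-2}\approx7.16$. Theorem 3.3 gives the following rounded limits of $R_n$.

| Target | $\lambda^2$ | Two models, smooth AIC | Two models, selection | Exponential, Emax and log-linear, selection |
|---|---|---|---|---|
| $\mathrm{ED}_{0.4}$ | 0.117 | 1.06 | 1.08 | 1.16 |
| $\mathrm{ED}_{0.5}$ | 0.002 | 1.00 | 1.00 | 1.00 |
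| $\mathrm{ED}_{0.9}$ | 2.52 | 2.21 | 2.67 | 4.34 |

By Section 4.1, the same six doses can be reweighted to be neutral for any given $p$. All three limits then equal one.

## 5 Conclusions

For the standard three-parameter dose-response models, the asymptotic price of model uncertainty is the product of a factor determined by the method and a factor determined by the design. One moment equation makes the second factor vanish, and this equation is also necessary. For central effective doses it can be imposed without increasing the optimal worst-case risk near the straight lines.

These are first-order results for a true curve that belongs to one of the candidates. They do not quantify the gain at a given sample size. Candidate sets with models of different dimensions, such as the linear or sigmoid Emax model, require a separate analysis.

## 6 Technical assumptions and proofs

### 6.1 Assumptions and a separation lemma

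* **(A1)** The design is fixed, $k\ge4$, and $n_i/n\to\xi_i>0$.
* **(A2)** Each $\Delta_s$ is a compact interval with $0$ in its interior. If $\kappa_s\ne0$, then $|(1-\kappa_s)\delta|<1$ on $\Delta_s$.
* **(A3)** $\Theta$ consists of all $\theta$ with $|\beta|/\sigma\ge b_0$ and $\delta\in\Delta_j'$. Here $b_0>0$, and $\Delta_j'\subset\operatorname{int}\Delta_j$ is a compact interval with $0$ in its interior.

Equation (2.1) has a unique and simple root in $(-1,1)$. This follows from monotonicity if $\kappa_s\neq0$, and from the sign change of a quadratic if $\kappa_s=0$. Hence $\mu_s$ is smooth. Below, $C$ denotes constants that do not depend on $n$ or $\theta$.

**Lemma 6.1.**

*(i) The functions $1$, $h_s(\cdot,\delta)$ and $\partial_\delta h_s(\cdot,\delta)$ are linearly independent on any three points of $\mathcal X$.*

*(ii) For all $s,j$, $a,b\in\mathbb R$, $d\in\Delta_s$ and $\delta\in\Delta_j$,*
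$$|a|+|b-1|+|d-\delta|+|\kappa_s-\kappa_j|\delta^2\le C\,\|a+bh_s(\cdot,d)-h_j(\cdot,\delta)\| .\tag{6.1}$$
*The same bound holds for $|\mu_s(d)-\mu_j(\delta)|$.*

*Proof.* (i) For $\kappa_s=0$ the three functions span the quadratics. Otherwise $\partial_xh_s>0$, and $\partial_x\partial_\delta h_s/\partial_xh_s=x/\{1+(1-\kappa_s)\delta x\}$ is strictly increasing. By Rolle's theorem a nontrivial linear combination has at most two zeros.

(ii) We first show that $f=a+bh_s(\cdot,d)$ and $g=h_j(\cdot,\delta)$ are identical if they agree at four points. Each of $f'''$ and $g'''$ vanishes either identically or nowhere, and $f'''-g'''$ has a zero. So if one of the functions is a polynomial of degree at most two, both are, and $f=g$.

Otherwise $f'$ and $g'$ have no zeros and agree at three points. Rolle's theorem for $\log|f'/g'|$ shows that the affine functions
$$f'/f''=1/d+(1-\kappa_s)x,\qquad g'/g''=1/\delta+(1-\kappa_j)x$$
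agree at two points, and hence everywhere. Again $f=g$. Comparing Taylor coefficients at $x=0$, we conclude that the left side of (6.1) vanishes whenever the right side does.

Now suppose that (6.1) fails. Then, for some $s$ and $j$, there is a sequence along which the norm is $o(L)$, where $L>0$ denotes the left side. The pairs $(a,b)$ are bounded, because $1$ and $h_s(\cdot,d)$ are linearly independent uniformly in $d$. Pass to a convergent subsequence. By the previous step, $a\to0$, $b\to1$, and $d,\delta$ have a common limit $\delta_0$, which is $0$ if $s\ne j$. For $s=j$ we obtain
$$f-g=a+(b-1)h_j(\cdot,\delta_0)+(d-\delta)\partial_\delta h_j(\cdot,\delta_0)+o(L).$$
For $s\ne j$, (2.2) gives
$$f-g=a+(b-1)x+\tfrac12(d-\delta)x^2+\tfrac16(\kappa_s-\kappa_j)\delta^2x^3+o(L).$$
In both cases linear independence on the support of $\xi$ contradicts $\|f-g\|=o(L)$.

Finally, $|\mu_s(d)-\mu_j(\delta)|\le C(|d-\delta|+|\kappa_s-\kappa_j|\delta^2)$ by (2.3), smoothness and boundedness. ∎

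The functional $g\mapsto(1-p)g(-1)+pg(1)-g(\mu_s(\delta))$ annihilates $1$ and $h_s$. By (i) it does not annihilate $\partial_\delta h_s$, so differentiation of (2.1) gives $\mu_s'\ne0$. Thus $\tau_s$ is continuous and positive. Since $u_s(0)=P_2/2$, all models have $\tau_s(0)=(1-t^2)/\|P_2\|$.

### 6.2 Proof of Theorem 3.1

Near $\delta=0$ we parametrize each model by $v=(\mu_s(\delta)-t)/(1-t^2)$. By (2.2) and (2.3),
$$h_s=x+vx^2+v^2\{2tx^2+\tfrac23\kappa_s(x^3-tx^2)\}+O(v^3).$$
Let $\Gamma_s(v)$ be this function, centred and normalized in $L^2(\xi)$. At the function $x$, the derivative of the centring and normalizing map is the projection onto $\{1,x\}^\perp$, divided by $\|P_1\|$. The smooth curves $\Gamma_s$ therefore satisfy $\Gamma_s'(0)=P_2/\|P_1\|$ and
$$\Gamma_s(v)-\Gamma_j(v)=\frac{2(\kappa_s-\kappa_j)}{3\|P_1\|}\{P_3+(S-t)P_2\}\,v^2+O(v^3).$$

Let the truth be model $j$ with parameter $v$. Almost surely, every accumulation point of the fit in model $s$ is a best $L^2(\xi)$-approximation of the truth. Write its parameter as $v+B_{sj}$. The approximation error is $O(v^2)$, so Lemma 6.1 gives $B_{sj}=O(v^2)$. The normal equation
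$$\langle\Gamma_j(v)-\Gamma_s(v+B_{sj}),\Gamma_s'(v+B_{sj})\rangle=0$$
then yields, for every best approximation,
$$B_{sj}=\frac{\langle\Gamma_j(v)-\Gamma_s(v),\Gamma_s'(v)\rangle}{\|\Gamma_s'(v)\|^2}+O(v^4).\tag{6.2}$$
Every accumulation point of the error of $\hat\mu^w$ has the form $(1-t^2)\sum_sw_sB_{sj}$.

If $S\ne t$, then
$$\sum_sw_sB_{sj}=\tfrac23(S-t)\Big(\kappa_j-\sum_sw_s\kappa_s\Big)v^2+O(v^3),$$
and the leading coefficient is nonzero for some $j$.

If $S=t$, the numerator in (6.2) is $O(v^3)$, so $B_{sj}=b_{sj}v^3+O(v^4)$ with constants $b_{sj}$. The numerators of $B_{sj}$ and $B_{js}$ add up to $-\langle\Gamma_s-\Gamma_j,\Gamma_s'-\Gamma_j'\rangle$. Hence
$$b_{sj}+b_{js}=-\tfrac89(\kappa_s-\kappa_j)^2\,\|P_3\|^2/\|P_2\|^2 .$$
Since two weights are positive, $\sum_{s,j}w_sw_jb_{sj}<0$. Thus $\sum_sw_sb_{sj}\ne0$ for some $j$. ∎

### 6.3 Proof of Theorem 3.2

*Reduction and moment bounds.* Let $\|\cdot\|_n$ be the norm with weights $n_i/n$, and let $\bar Y$ be the vector of group means. Then
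$$(\bar Y-\alpha)/\beta=h_j(\cdot,\delta)+\varepsilon Z,$$
where $Z$ is standard normal with respect to $\|\cdot\|_n$. Let $\hat a_s+\hat b_sh_s(\cdot,\hat\delta_s)$ be the fit of model $s$ to this vector, and let $\varepsilon^2Q_s$ be the squared norm of the residual. We have $Q_j\le\|Z\|_n^2$ and $\mathrm{RSS}_s=\sigma^2(W+Q_s)$ with $W\sim\chi^2_{n-k}$.

Lemma 6.1 gives
$$\frac{|\hat a_s|+|\hat b_s-1|+|\hat\delta_s-\delta|+|\kappa_s-\kappa_j|\delta^2}{\varepsilon}+|T_n(\hat\mu_s)|\le C\big(\sqrt{Q_s}+\|Z\|_n\big).\tag{6.3}$$
For the weights based on $\pi$ and $Q_s>Q_j$, Bernoulli's inequality shows that
$$w_s\le\frac{\pi_s}{\pi_j}\Big(1+\frac{Q_s-Q_j}{W+Q_j}\Big)^{-n/2}\le\frac{C\,(W+Q_j)}{n\,(Q_s-Q_j)} .$$
It follows that
$$\sum_sw_sQ_s\le C\big(\|Z\|_n^2+W/n\big),\tag{6.4}$$
and this is trivially true for selection. By (6.3), (6.4) and convexity, $T_n(\hat\mu^w)$ and $T_n(\hat\mu_j)$ have bounded fourth moments. It remains to prove convergence in distribution. Passing to subsequences, we may assume that $\delta\to\delta_0$.

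*Linearization.* Consider an index $s$ such that $s=j$ or $m<\infty$. In the latter case $\delta_0=0$. Put $\gamma_s=m(\kappa_s-\kappa_j)/\|P_3\|$, with $\gamma_j=0$ in all cases. Uniformly for bounded $(a,b,e)$,
$$\frac{\varepsilon a+(1+\varepsilon b)h_s(\cdot,\delta+\varepsilon e)-h_j(\cdot,\delta)}{\varepsilon}=a+b\,h_j(\cdot,\delta_0)+e\,\partial_\delta h_j(\cdot,\delta_0)+\gamma_sx^3+o(1).\tag{6.5}$$
These local parameters are eventually admissible. The choice $(a,b,e)=0$ shows that $Q_s=O_P(1)$, so the fitted local parameters are tight by (6.3).

The right side of (6.5) defines a linear least squares problem of full rank. Its minimizer and minimum therefore agree with those of the nonlinear problem up to $o_P(1)$. For $s=j$ this gives $T_n(\hat\mu_j)=U_n+o_P(1)$, where $U_n=\pm\langle Z,u_j(\delta_0)\rangle/\|u_j(\delta_0)\|$ is asymptotically standard normal.

*The case $m=\infty$.* For $s\ne j$, (6.3) shows that $Q_s\to\infty$ in probability. By (6.4), $w_s=O_P(1/Q_s)$. Using (6.3) again, we get $w_sT_n(\hat\mu_s)=o_P(1)$. Hence $T_n(\hat\mu^w)=U_n+o_P(1)$.

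*The case $m<\infty$.* Now $U_n=\langle Z,P_2\rangle/\|P_2\|$. Together with $V_n=\langle Z,P_3\rangle/\|P_3\|$, it converges to a pair of independent standard normal variables. The linear problem is the quadratic regression of $Z-\gamma_sx^3$. Since $x^3-P_3-SP_2$ has degree at most one,
$$\hat e_s/2=U_n/\|P_2\|-\gamma_sS+o_P(1),\qquad Q_s-Q_j=\{V_n-m(\kappa_s-\kappa_j)\}^2-V_n^2+o_P(1).$$
By (2.3),
$$T_n(\hat\mu_s)=\|P_2\|(\hat e_s/2+t\gamma_s)+o_P(1)=U_n+\lambda m(\kappa_s-\kappa_j)+o_P(1).\tag{6.6}$$
This settles the case $m=0$, whatever the weights. For $m>0$ we have $w_s=\bar w_s(m\kappa_j+V_n)+o_P(1)$, because $W/n\to1$ and ties have limiting probability zero. Averaging (6.6) completes the proof. ∎

### 6.4 Proof of Theorem 3.3 and Corollary 3.4

*Part (a).* Put $V=X-m\kappa_j$. As $ye^{-y/2}$ is bounded for $y\ge0$, we have $\sum_s\bar w_s(X-m\kappa_s)^2\le V^2+C$. Thus $|D_{m,j}|\le2|V|+C$, and $c^w<\infty$. For the weights based on $\pi$, dominated convergence also shows that $m\mapsto\mathbb ED_{m,j}^2$ is continuous on $[0,\infty]$.

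Every sequence in $\Theta$ has a subsequence to which Theorem 3.2 applies. Conversely, each pair $(m,j)$ with $m<\infty$ is realized by fixing $\beta,\sigma$ and taking $\delta_n=(6m\varepsilon/\|P_3\|)^{1/2}$. This proves (a).

*Part (c).* The selected model $\hat s$ satisfies $Q_{\hat s}\le\|Z\|_n^2$. By (6.3), the quantities $\hat b_{\hat s}-1$, $\hat\delta_{\hat s}-\delta$ and $(\kappa_{\hat s}-\kappa_j)\delta^2$ are $O_P(\varepsilon)$. Also $\mathrm{RSS}_{\hat s}/(n\sigma^2)\to1$. The functions $\tau_s$ are continuous and agree at $0$, so $\widehat{\mathrm{se}}/\{\varepsilon\tau_j(\delta)\}\to1$ in probability along every sequence in $\Theta$. The limit laws in Theorem 3.2 are continuous, and (c) follows in the same way as (a).

*Part (b), lower bound.* Fix $0<m<\infty$, $\sigma=1$ and $\beta_0=2b_0$. Let $\varepsilon=1/(\beta_0\sqrt n)$, and take $\delta_n$ as above. For $\zeta$ in a compact interval and $s\in\{1,\dots,r\}$, define $(a,b,e)$ by the polynomial identity
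$$a+bx+\frac e2x^2+\frac{m\kappa_s}{\|P_3\|}x^3=\zeta\frac{P_2}{\|P_2\|}+m\kappa_s\frac{P_3}{\|P_3\|}.$$
Consider the regression functions $\beta_0\{\varepsilon a+(1+\varepsilon b)h_s(\cdot,\delta_n+\varepsilon e)\}$. Their parameters eventually lie in $\Theta$, and their oracle standard deviations are $\varepsilon\tau_1(0)(1+o(1))$.

Let $h_0$ and $\mu_0$ refer to the quadratic model. In this subfamily the statistic $\{\bar Y/\beta_0-h_0(\cdot,\delta_n)\}/\varepsilon$ is sufficient. By (2.2) its law converges in total variation, uniformly in $(\zeta,s)$, to the standard normal law on $L^2(\xi)$ shifted by the polynomial above. The limit experiment thus amounts to independent observations from $\mathcal N(\zeta,1)$ and $\mathcal N(m\kappa_s,1)$. By (2.3), again uniformly,
$$\frac{\mu_s(\delta_n+\varepsilon e)-\mu_0(\delta_n)}{\varepsilon\tau_1(0)}\longrightarrow\zeta+\lambda m\kappa_s .$$
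These targets are bounded, so estimates may be truncated, and the Bayes risks converge for every prior.

Give $s$ a least favourable prior of the limiting problem, whose Bayes risk is $\rho(m)$. Independently, give $\zeta$ a compactly supported prior with Bayes risk above $1-\iota$. Such a prior exists for each $\iota>0$ by the van Trees inequality. The two posterior distributions are independent, so the limiting Bayes risk is at least $1-\iota+\lambda^2\rho(m)$. Since $m$ and $\iota$ are arbitrary, the lower bound follows.

*Part (b), upper bound.* The limiting problem has a finite parameter set, so the posterior mean for a least favourable prior is minimax. A small perturbation makes this prior positive and keeps the maximal risk below $c^*+\iota$. At $m=0$ and $m=\infty$ every positive prior has this property. By continuity and compactness, $[0,\infty]$ is covered by finitely many open sets $O_l$ with positive priors $\pi^l$ whose maximal risks are below $c^*+\iota$ on $O_l$.

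Take a continuous partition of unity $(\chi_l)$ subordinate to this cover. Let $\hat\mu^l$ be the model average based on $\pi^l$, let $\hat m$ be the plug-in estimate of $m_n$ in the selected model, and put
$$\tilde\mu=\sum_l\chi_l(\hat m)\,\hat\mu^l .$$
If $m_n\to m<\infty$, the bounds in the proof of (c) give $\hat m\to m$ in probability. By Section 6.3, $T_n(\tilde\mu)$ then converges to $U+\lambda\sum_l\chi_l(m)D^l_{m,j}$, where $D^l_{m,j}$ belongs to $\pi^l$. If $m_n\to\infty$, the limit is $U$. The fourth moments are bounded, so convexity yields $\limsup R_n(\tilde\mu)\le1+\lambda^2(c^*+\iota)$.

*Part (b), the constant.* The estimate $X$ shows that $c^*\le1$. For two candidates we may shift the means to $\pm a$. The Bayes rule for the uniform prior has constant risk and is therefore minimax. This rule corresponds to the smooth AIC weights, so in this case
$$c^w=c^*=\sup_{a>0}\ a^2e^{-a^2/2}\,\mathbb E\frac1{\cosh(aV)} .\tag{6.7}$$
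The expression under the supremum is the classical two-point risk (see Donoho, Liu and MacGibbon, 1990). Taking $a=1$ and using $\cosh v\le e^{v^2/2}$ gives $c^*\ge(2e)^{-1/2}$. Further candidates cannot decrease $c^*$.

*The corollary.* Since $c^w\ge c^*>0$, statements 1–3 are equivalent by (a) and (b). A nonzero shift of $U$ strictly lowers the probability of $[-z,z]$, and $\mathbb P(D_{m,j}\ne0)>0$ for $0<m<\infty$. Hence statements 1 and 4 are equivalent by (c). ∎

### 6.5 Proof of Theorem 3.5

By reflection we may assume $t\ge0$. For a cubic $q=\sum q_ix^i$ put $\ell(q)=q_2+tq_3$, so that $\ell(P_2)=1$ and $\ell(P_3)=t-S$. Expansion in orthogonal polynomials gives
$$\Psi_c=(1-c)v_2+c\,v_3,\qquad v_d(\xi)=\sup_{\deg q\le d}\Big\{2\ell(q)-\int q^2d\xi\Big\}.\tag{6.8}$$
The problem for $v_3$ alone is of the classical type solved by Elfving (1952), and we start from its solution.

*A three-point design.* Let
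$$(z_1,z_2,z_3)=\begin{cases}(-1,\ t,\ 1),&t\le1/3,\\ \big(\tfrac{3t-5}4,\ \tfrac{1+t}4,\ 1\big),&t>1/3,\end{cases}\qquad\omega(x)=\prod_{i=1}^3(x-z_i).$$
Since $z_1+z_2+z_3=t$, the functional $\ell$ is the divided difference $\ell(q)=\sum_iq(z_i)/\omega'(z_i)$. Put
$$M=\sum_i\frac1{|\omega'(z_i)|}=\frac2{(z_2-z_1)(z_3-z_2)}=\sqrt{v^*}.$$
Let $\xi^0$ have weight $1/(M|\omega'(z_i)|)$ at $z_i$, and let $f$ be the quadratic with values $1,-1,1$ at these points. Then $\int fq\,d\xi^0=\ell(q)/M$ for all cubics $q$. Hence $\ell(f)=M$, and under $\xi^0$ we have $P_2=f/M$, $v_2=M^2$ and $S=t$.

Both $v_2$ and $S=\langle x^3,P_2\rangle/\|P_2\|^2$ are continuous near $\xi^0$. Moving $z_2$ slightly to the left or right gives $S<t$ or $S>t$. These inequalities persist when a sufficiently small weight is placed at a fourth point. By the intermediate value theorem there are neutral designs converging to $\xi^0$, and along them $\Psi_c\to v^*$.

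*A criterion for optimality.* Let $0<c\le1$, and for $a\in\mathbb R$ define
$$G_a=(1-c)f^2+c\,(f+a\omega/c)^2=(f+a\omega)^2+\frac{1-c}c\,a^2\omega^2 .$$
We claim that $\inf\Psi_c=v^*$ if and only if $G_a\le1$ on $\mathcal X$ for some $a$.

If such an $a$ exists, insert $Mf$ and $M(f+a\omega/c)$ in (6.8). Since $\ell(\omega)=0$, every design satisfies
$$\Psi_c(\xi)\ge2M^2-M^2\int G_a\,d\xi\ge M^2=v^* .$$

If not, then $\min_a\max_xG_a(x)>1$. The minimax theorem and Carathéodory's theorem give a finitely supported probability measure $\nu$ with $\inf_a\int G_a\,d\nu>1$. As $G_a(z_i)=1$, the measure $\nu$ charges a fourth point. For $\xi_u=(1-u)\xi^0+u\nu$ and $u\downarrow0$ we have, up to terms of order $u^2$,
$$v_2=M^2\Big\{1+u\Big(1-\int f^2d\nu\Big)\Big\},\qquad \|P_3\|^2=u\int\omega^2d\nu,\qquad S-t=\frac{\langle\omega,P_2\rangle}{\|P_2\|^2}=uM\int f\omega\,d\nu .$$
Moreover, $\inf_a\int G_a\,d\nu=\int f^2d\nu-c\,(\int f\omega\,d\nu)^2/\int\omega^2d\nu$. Therefore
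$$\Psi_c(\xi_u)=M^2\Big\{1+u\Big(1-\inf_a\int G_a\,d\nu\Big)\Big\}+O(u^2)<v^*$$
for small $u$, and the claim is proved.

*Evaluation of the criterion.* The point $z_2$ is interior and $G_a(z_2)=1$. Thus $G_a\le1$ requires $(f+a\omega)'(z_2)=0$, which determines $a$.

For $t\le1/3$ we have $f=1-2(1-x^2)/(1-t^2)$ and $a=4t/(1-t^2)^2$. Multiplying out gives
$$1-G_a=\frac{4(1-x^2)(x-t)^2}{(1-t^2)^3}\Big\{1+3t^2+4tx-\frac{4t^2(1-x^2)}{c\,(1-t^2)}\Big\}.$$
For $A\ge|B|$ one has $\inf_{|x|<1}(A+Bx)/(1-x^2)=(A+\sqrt{A^2-B^2})/2$. We apply this with $A=1+3t^2$ and $B=4t$, for which $A^2-B^2=(1-t^2)(1-9t^2)$. The expression in braces is then nonnegative on $\mathcal X$ exactly when $c\ge c_0$.

For $t>1/3$ put $y=1-2(1-x)/(3-t)$. The points $z_i$ correspond to $y=-\frac12,\frac12,1$. Hence $f+a\omega=4y^3-3y$ and $a\omega=(y-1)(4y^2-1)$, so that
$$1-G_a=(1-y)(4y^2-1)^2\{2-(1-y)/c\}.$$
Since $1-y$ ranges over $[0,4/(3-t)]$, this is nonnegative exactly when $c\ge2/(3-t)=c_0$.

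*Conclusion.* In both cases $c_0\le1$, so $\Psi_1\ge v^*$. This settles the case $c>1$, because then $\Psi_c\ge\Psi_1$. It also gives the lower bound for neutral designs, on which $\Psi_c=\Psi_1$. Finally, $c_0$ increases with $|t|$ and is below $0.39$ at $|t|=0.28$, whereas $c^w\ge c^*\ge(2e)^{-1/2}>0.42$. ∎

## References

Alhorn, K., Dette, H. and Schorning, K. (2019). Optimal designs for model averaging in non-nested models. arXiv:1904.01228.

Alhorn, K., Schorning, K. and Dette, H. (2019). Optimal designs for frequentist model averaging. *Biometrika* 106, 665–682.

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. *J. Roy. Statist. Soc. B* 26, 211–252.

Box, G. E. P. and Draper, N. R. (1959). A basis for the selection of a response surface design. *J. Amer. Statist. Assoc.* 54, 622–654.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

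Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 255–262.

Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* 48; arXiv:1801.08364.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *J. Amer. Statist. Assoc.* 98, 879–899.

Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Ann. Statist.* 34, 2554–2591.

Schorning, K., Bornkamp, B., Bretz, F. and Dette, H. (2016). Model selection versus model averaging in dose finding studies. *Stat. Med.* 35, 4021–4040.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wang, M., Zhang, X., Wan, A. T. K. and Zou, G. (2019). On the asymptotic distribution of model averaging based on information criterion. arXiv:1910.12208.
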